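# A Turnpike Theorem for Efficient and Financially Fair Risk Sharing among Infinitely Many Generations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a collective fund that pays one generation per period and never closes. The fund trades in a complete market with finitely many shocks per period and a constant positive interest rate, and its reserve may never be negative. Generations have smooth, strictly concave utility functions satisfying Inada conditions. If their claim values exhaust the fund's resources and leave a reserve of positive value at each date, exactly one scheme is Pareto efficient and financially fair. Our main result concerns identical generations with equal claims, i.i.d. shocks, and a nonzero risk premium. We prove that the utility weights implied by fairness are asymptotically geometric for every initial reserve if and only if marginal utility satisfies a tail condition, which holds for all power utilities. Under this condition fairness determines a social discount factor, which is strictly increasing in the reserve, and under the pricing measure the scheme converges to a stationary one. An example shows that uniqueness can fail, even with three generations, if the fund holds only a riskless buffer.

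Keywords: risk sharing, financial fairness, pension funds, social discounting, turnpike.

## 1 Introduction

The subject of this paper is the design of a risk sharing system that has no last participant. A collective pension fund is the leading example. Its board must decide how much to pay out and how to invest what remains, and these decisions affect all generations to come. A common approach is to maximize a discounted sum of the generations' expected utilities, as in Gollier (2008). The outcome then depends on a social discount factor that has to be supplied from outside.

In a finite collective, utility weights need not be supplied. It is enough to require *financial fairness*, meaning that the market value of each participant's benefit equals a prescribed claim value. Pazdera, Schumacher and Werker (2017) show that the weights of the resulting *Pareto efficient and financially fair* (PEFF) rule form the unique positive eigenvector of a monotone homogeneous mapping. We ask whether fairness still selects a single efficient scheme when there are infinitely many generations, and how that scheme treats the distant future.

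In our model, each generation makes one contribution and receives one benefit. Uncertainty is described by an event tree with finite branching, and the interest rate is constant and positive. The fund can buy any contingent claim at given prices, but it may never enter a period in debt. Without this solvency constraint, each generation's claim could be invested separately. With it, the generations must share a limited capacity to bear losses. Under standard conditions on utility functions, we obtain the following results.

1. If the claim values exhaust the resources of the fund and leave a reserve of positive value at each date, there is exactly one PEFF scheme (Thm. 5.2). Generations may differ and shocks may be dependent.

2. Suppose that generations are identical and have equal claims, that shocks are i.i.d., and that there is a risk premium. Suppose also that the set of exponents $q>0$ with $\int_1^\infty u'(c)^q\,dc<\infty$ is nonempty and open. Then the utility weights satisfy $\alpha_t\sim A\beta^t$. The factor $\beta$ solves a monotone scalar equation and is strictly increasing in the initial reserve. Under the pricing measure, the benefits converge to those of a time-invariant rule (Thm. 5.9).

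3. In the same setting, the condition on $u'$ cannot be weakened. If it fails, the weights are not asymptotically geometric for any sufficiently large reserve (Thm. 5.11).

For power utility and constant contributions, the equation for $\beta$ is explicit (Prop. 6.1).

The PEFF concept originates with Gale (1977), Gale and Sobel (1979), Bühlmann and Jewell (1979), and Balasko (1979). It has been extended to production by Gale and Machado (1982) and to joint investment by Pazdera, Schumacher and Werker (2016). Niakh (2023) adapts the eigenvector method to insurance pools. All of this work concerns finitely many agents. So do the dynamic models of Abdikerimova, Boonen and Feng (2024), who find long-run limits of pro-rata rules under quadratic objectives, and of Tam, Ghossoub and Pesenti (2026).

The closest predecessor is Bao, Ponds and Schumacher (2017), where finitely many generations are linked by a buffer with exogenous returns. Bao (2016) applies that model to a continuing fund by means of a moving horizon. Our fund differs in that it chooses its investments, and the difference matters. Bao et al. state that the PEFF rule in the buffer model is always unique. In Section 7 we exhibit two such rules for three generations with independent risks, so that uniqueness in the buffer model needs further hypotheses.

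For *given* weights, our fund behaves like a consumer who cannot borrow against future income. The description of such a consumer by a monotone multiplier is due to He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998). Related constructions appear in Bank and El Karoui (2004) and, for contracts with one-sided commitment, in Krueger and Uhlig (2006). We use this description. The new difficulty is that the weights are unknown and must solve infinitely many coupled fairness equations.

A transformation due to Gale (1977) turns these equations into a discounted concave program, whose state is the distribution of the reserve. Concavity alone does not give convergence. Classical turnpike theorems require little discounting (Scheinkman, 1976), and without that requirement optimal paths can be chaotic (Boldrin and Montrucchio, 1986). We rely on order instead, which allows any positive interest rate. In this respect we follow Pazdera et al. (2017), and also Kehoe et al. (1991), who use gross substitutability to study uniqueness and convergence in overlapping generations economies. Here all generations interact through a state that is not confined to a compact set.

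Section 2 contains the assumptions, and Section 3 characterizes efficient fair schemes. Section 4 collects facts about random walks. The main results are proved in Section 5. Power utility is treated in Section 6 and the buffer model in Section 7. Section 8 concludes.

## 2 Notation and assumptions

Dates are $t=0,1,2,\dots$. At each date $t\ge1$ a shock $\omega_t$ is drawn from a finite set. A *node* of date $t$ is a history $\omega^t=(\omega_1,\dots,\omega_t)$, and all processes are adapted to these histories. The objective measure $P$ and the pricing measure $Q$ give positive probability to every node. The symbols $E$ and $E_t$ denote expectation and conditional expectation **under $Q$**. We write

$$S_t=\log\frac{P(\omega^t)}{Q(\omega^t)},\qquad S_0=0,\qquad \zeta_t=S_t-S_{t-1}.$$

A payoff $W_{t+1}$ costs $\delta E_tW_{t+1}$ at date $t$, where $0<\delta<1$. The letter $K$ stands for finite constants that may change from line to line.

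Generation $t$ contributes $X_t>0$, receives $C_t>0$, and obtains utility $E^P[u_t(C_t)]$. Its claim value, in money of date $t$, is a number $v_t>0$. The initial reserve is $w>0$. The next two assumptions are in force throughout Sections 3–6.

**Assumption 2.1** Each $u_t:(0,\infty)\to\mathbb R$ is of class $C^2$, strictly increasing, and strictly concave, with $u_t'(0+)=\infty$ and $u_t'(\infty)=0$.

Let $g_t:\mathbb R\to(0,\infty)$ be the inverse of $c\mapsto-\log u_t'(c)$. It is an increasing homeomorphism, and its inverse is locally Lipschitz.

**Assumption 2.2** The numbers defined by $f_0=w$ and $\delta f_{t+1}=f_t+EX_t-v_t$ are positive, and $\delta^tf_t\to0$.

The limit condition says that $\sum_t\delta^t(v_t-EX_t)=w$, so that all value in the fund is owned by some generation. For the long-run analysis we add stationarity.

**Assumption 2.3** The shocks are i.i.d. under $P$ and under $Q$, with different distributions. For $t\ge1$ we have $X_t=X(\omega_t)$, and $X_0=\bar x:=EX_1$. All generations have the same utility function $u$ and the same claim value

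$$v=\bar x+(1-\delta)w.\tag{2.1}$$

In this case $f_t=w$ for all $t$, and we write $g$ for $g_t$. The variables $\zeta_t$ are i.i.d., bounded, and nonconstant. Define

$$\mathcal T=\Big\{q>0\ \Big|\ \int_1^\infty u'(c)^q\,dc<\infty\Big\},\qquad p=\inf\mathcal T\in[0,\infty].$$

The set $\mathcal T$ is either empty or a half-line.

**Condition 2.4 (tail condition)** The set $\mathcal T$ is nonempty and open; that is, $p<\infty$ and $\mathcal T=(p,\infty)$.

The condition holds with $p=1/\gamma$ if $c^\gamma u'(c)$ stays between two positive constants for large $c$. It holds with $p=0$ if $u'$ decays faster than every power. It fails if, for instance, $u'(c)\sim1/(c\log^2c)$.

## 3 The allocation problem

### 3.1 Definitions

**Definition 3.1** A *scheme from date $m$* is a process $(C_t,W_t)_{t\ge m}$ with $C_t>0$, $W_t\ge0$, and

$$C_t+\delta E_tW_{t+1}=W_t+X_t\qquad(t\ge m).\tag{3.1}$$

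It is *feasible* if $m=0$ and $W_0=w$.

Here $W_t$ is the reserve at the start of date $t$. The choice of $W_{t+1}$ across successor nodes is the investment decision.

**Definition 3.2** A feasible scheme is *financially fair* if $EC_t=v_t$ for all $t$, or equivalently if $EW_t=f_t$ for all $t$. It is *Pareto efficient* if no feasible scheme gives every generation at least as much expected utility and some generation more.

The competing schemes need not be fair, and they may differ from the given one at infinitely many dates.

For two schemes from date $m$, write $\Delta C=C'-C$ and $\Delta W=W'-W$. For any adapted process $\phi$, summation by parts in (3.1) gives

$$\sum_{t=m}^n\delta^tE[\phi_t\Delta C_t]=\delta^mE[\phi_m\Delta W_m]+\sum_{t=m+1}^n\delta^tE[(\phi_t-\phi_{t-1})\Delta W_t]-\delta^{n+1}E[\phi_n\Delta W_{n+1}].\tag{3.2}$$

### 3.2 Parametrization by utility weights

Given a scheme, put $Y_t=-\log u_t'(C_t)$, so that $C_t=g_t(Y_t)$.

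**Definition 3.3** A scheme from date $m$ is *balanced* if $\delta^tEW_t\to0$ and there are real numbers $a_t$ such that $Z_t:=Y_t-a_t-S_t$ satisfies

$$Z_{t+1}\ge Z_t,\quad\text{with equality wherever }W_{t+1}>0.\tag{3.3}$$

The numbers $\alpha_t=\delta^te^{a_t}$ are its *utility weights*.

With $J_t=e^{-Z_t}$, the definition of $Z_t$ reads $\alpha_tu_t'(C_t)P(\omega^t)=\delta^tJ_tQ(\omega^t)$. This is the condition of Borch (1962), with a multiplier $J$ that is nonincreasing and drops only when the reserve is empty.

**Proposition 3.4** *A financially fair scheme is Pareto efficient if and only if it is balanced. Its utility weights are then unique up to a common factor.*

*Proof.* Let the scheme be efficient. For a node $\nu$ of date $t+1$, let $\Lambda(\nu)$ be the value of $Y_{t+1}-Y_t-\zeta_{t+1}$. Consider a small increase of both $W_{t+1}$ and $C_{t+1}$ at $\nu$, paid for by generation $t$ at the preceding node. No other generation is affected. To first order, generation $t$ loses $\delta e^{\Lambda(\nu)}$ units of expected utility for each unit gained by generation $t+1$.

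At a node $\nu'$ with positive reserve, the reverse transfer is possible as well. If $\Lambda(\nu)<\Lambda(\nu')$, a combination of the two transfers benefits both generations. Hence $\Lambda$ is minimal wherever $W_{t+1}>0$, and (3.3) holds with $a_{t+1}-a_t=\min\Lambda$. Since $f_{t+1}>0$, no other choice of $a_{t+1}-a_t$ is possible.

Conversely, let the scheme be balanced and let $(C',W')$ be feasible. By (3.3) we have $(J_t-J_{t-1})\Delta W_t\le0$. Concavity and (3.2) give

$$\sum_{t=0}^n\alpha_tE^P[u_t(C_t')-u_t(C_t)]\le\sum_{t=0}^n\delta^tE[J_t\Delta C_t]\le J_0\,\delta^{n+1}f_{n+1}\to0.$$

This excludes a Pareto improvement. □

## 4 Preliminaries

Assumption 2.3 is in force in this section. Define

$$B(q)=-\frac1q\log Ee^{q\zeta_1}\quad(0<q<\infty),\qquad B(0)=-E\zeta_1,\qquad B(\infty)=-\max\zeta_1.$$

The function $B$ is continuous and strictly decreasing on $[0,\infty]$, and $B(1)=0$. Moreover,

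$$Ee^{q(bk+S_k)}=e^{-q(B(q)-b)k}.\tag{4.1}$$

The random walk $bk+S_k$ has negative drift under $Q$ when $b<B(0)$. Put $M_n^b=\max_{0\le k\le n}(bk+S_k)$ and $M^b_\infty=\sup_nM_n^b$. Part (i) of the next lemma is Lundberg's two-sided inequality.

**Lemma 4.1** *Let $0<q<\infty$.*

*(i) There is $\eta>0$ such that $\eta e^{-qz}\le Q(M_\infty^{B(q)}\ge z)\le e^{-qz}$ for all $z\ge0$.*

*(ii) For each real $y$, the expectation $Eg(y+M_\infty^{B(q)})$ is finite if and only if $q\in\mathcal T$.*

*(iii) If $q\in\mathcal T$, then $g(y)\le1+Ke^{qy}$ for all $y$. If $g(y)=O(e^{qy})$ as $y\to\infty$, then $(q,\infty)\subset\mathcal T$.*

*Proof.* The martingale $e^{q(B(q)k+S_k)}$ tends to zero almost surely. Stop it when the walk first reaches $[z,\infty)$. The overshoot is bounded, so optional stopping gives (i).

Part (ii) follows from (i), because $Eg(y+M)=\int_0^\infty Q(M\ge g^{-1}(c)-y)\,dc$ and $e^{-qg^{-1}(c)}=u'(c)^q$.

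The first claim in (iii) follows from $(c-1)u'(c)^q\le\int_1^\infty u'(x)^q\,dx$. The hypothesis of the second says that $u'(c)=O(c^{-1/q})$. □

**Theorem 4.2 (Spitzer, 1956)** *For $\theta>0$ and $0<r<1$,*

$$(1-r)\sum_{n\ge0}r^nEe^{\theta M_n^b}=\exp\sum_{n\ge1}\frac{r^n}{n}E\big(e^{\theta(bn+S_n)}-1\big)^+.$$

The identity is usually written for characteristic functions. It is an identity of power series in $r$, and for bounded steps it extends coefficient by coefficient to real exponents.

## 5 Main results

We first prove a comparison principle, which yields uniqueness. We then study schemes whose weights are exactly geometric. These schemes are not fair in general, but they serve as barriers for the fair one.

### 5.1 Comparison, existence, and uniqueness

For two balanced schemes from date $m$, put $h_t=a_t'-a_t$ and $j_t=Z_t-Z_t'$. The sequence $h$ is deterministic, and $Y'_t-Y_t=h_t-j_t$. Thus $\Delta C_t$ has the sign of $h_t-j_t$. By (3.3),

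$$j_t>j_{t-1}\ \Rightarrow\ W_t=0,\qquad\qquad j_t<j_{t-1}\ \Rightarrow\ W_t'=0.\tag{5.1}$$

The following proof uses the truncation method familiar from weak maximum principles.

**Lemma 5.1** *Consider two balanced schemes from date $m$, one of which has a reserve of positive expectation at every date. Let $\lambda\ge h_m$, and suppose that*

*(a) $W_m'\ge W_m$ wherever $j_m>\lambda$;*

*(b) $EC_t'\le EC_t$ for every $t$ with $h_t>\lambda$.*

*Then $h_t\le\lambda$ and $j_t\le\lambda$ for all $t\ge m$.*

*Proof.* Let $\phi(x)=\arctan((x-\lambda)^+)$. By (b), $\phi(h_t)E\Delta C_t\le0$ for all $t$. Apply (3.2) with $\phi_t=\phi(j_t)$ and use (a) to obtain

$$\sum_{t=m}^n\delta^tE\big[(\phi(h_t)-\phi(j_t))\Delta C_t\big]+\sum_{t=m+1}^n\delta^tE\big[(\phi(j_t)-\phi(j_{t-1}))\Delta W_t\big]\le\frac\pi2\,\delta^{n+1}EW'_{n+1}.$$

The integrands in the first sum are nonnegative because $\Delta C_t$ has the sign of $h_t-j_t$. Those in the second are nonnegative by (5.1). The right side tends to zero, so all integrands vanish. In particular, $\phi(j_t)=\phi(h_t)$ at every node.

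Suppose that $t>m$ is the first date with $h_t>\lambda$. Then $\phi(j_t)>0=\phi(j_{t-1})$ at every node of date $t$. It follows that $W_t=0$, by (5.1), and that $\Delta W_t=0$. Both reserves therefore vanish identically at date $t$, contrary to assumption. Hence $\phi(j_t)=\phi(h_t)=0$ for all $t$. □

**Theorem 5.2** *Under Assumptions 2.1 and 2.2, there is exactly one PEFF scheme.*

*Proof.* Two PEFF schemes are balanced, and their weights can be normalized so that $h_0=0$. Apply Lemma 5.1 with $\lambda=0$, and then again with the schemes interchanged. This gives $h=j=0$. Hence $C'=C$, and then $W'=W$, because $\Delta W_t=\delta^{n-t}E_t\Delta W_n\to0$.

For existence, note first that a fair scheme $(\hat C,\hat W)$ is obtained by paying out the fraction $v_t/(f_t+EX_t)\in(0,1)$ of $\hat W_t+X_t$ and investing the rest without risk. Following Gale (1977), put $G_t(c)=\int_1^c\log u_t'(x)\,dx$. For fixed $n$, maximize

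$$\sum_{t=0}^n\delta^tE[G_t(C_t)+S_tC_t]\tag{5.2}$$

over nonnegative $(C_t,W_t)_{t\le n}$, subject to (3.1), $EW_t=f_t$, and $W_{n+1}=\hat W_{n+1}$. The constraint set is compact and convex, and the objective is concave and upper semicontinuous. A maximizer $(C^n,W^n)$ therefore exists. All its benefits are positive, since $G_t'(0+)=\infty$ and $\hat C>0$.

Let $t<n$, and let $\nu,\nu'$ be nodes of date $t+1$ with positive reserve at $\nu'$. Raise the reserve by $\varepsilon/Q(\nu)$ at $\nu$ and lower it by $\varepsilon/Q(\nu')$ at $\nu'$, adjusting $C_t$ and $C_{t+1}$ according to (3.1). The derivative of (5.2) in $\varepsilon$ is $\delta^{t+1}(\Lambda(\nu')-\Lambda(\nu))$, with $\Lambda$ as in Prop. 3.4. Consequently there are numbers $b^n_t$ with

$$Y^n_{t+1}\ge Y_t^n+b_t^n+\zeta_{t+1},\quad\text{with equality wherever }W^n_{t+1}>0.\tag{5.3}$$

Fairness bounds $C^n$ and $W^n$ at each node. Along a subsequence they converge at all nodes to a nonnegative pair $(C,W)$ that satisfies (3.1) and the fairness conditions. For fixed $t$, the numbers $b_t^n$ are bounded above, as one sees by applying (5.3) at a node where $C_t^n\ge v_t$.

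Let $N_t=\{C_t=0\}$. On $N_t$ we have $Y_t^n\to-\infty$, so (5.3) shows that $N_t\cap\{W_{t+1}>0\}\subset N_{t+1}$. By (3.1),

$$\delta^{t+1}E[W_{t+1};N_{t+1}]\ge\delta^tE[W_t;N_t]+\delta^tE[X_t;N_t].$$

The nonnegative sequence $\delta^tE[W_t;N_t]$ is thus nondecreasing. It is bounded by $\delta^tf_t\to0$, so it is zero. Since $X_t>0$, every $N_t$ is empty.

It follows that $Y^n_t$ converges to a finite limit at each node. So does $b_t^n$, by (5.3) at a node where $W_{t+1}>0$. The limit scheme is therefore fair and balanced, and Prop. 3.4 applies. □

By uniqueness, the whole sequence of maximizers of (5.2) converges at each node to the PEFF scheme.

### 5.2 Schemes with geometric weights

In Sections 5.2 and 5.3 we impose Assumption 2.3 and Condition 2.4, and we write $\bar b=B(p)$.

**Lemma 5.3** *For $b\le\bar b$, the equation*

$$\Phi_b(y)=g(y)+\delta E\big(\Phi_b(y+b+\zeta_1)-X_1\big)^+\tag{5.4}$$

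*has a solution that is jointly continuous in $(b,y)$, nondecreasing in $b$, and strictly increasing in $y$ with range $(0,\infty)$. It satisfies*

$$g(y)\le\Phi_b(y)\le\sum_{k\ge0}\delta^kEg(y+bk+S_k).\tag{5.5}$$

*Proof.* Iterate the right side of (5.4), starting from $g$. The iterates increase. By induction, the $k$-th increment is at most $\delta^kEg(y+bk+S_k)$.

Choose $q>p$ so close to $p$ that $\delta e^{q(\bar b-B(q))}<1$. By Lemma 4.1(iii) and (4.1), the increments are summable, uniformly for $b\le\bar b$ and $y$ bounded above. This gives a continuous solution satisfying (5.5). It inherits monotonicity from the iterates, and (5.4) makes it strictly increasing in $y$. The range follows from (5.5) and dominated convergence. □

Define the *floor* $\ell_b(x)=\Phi_b^{-1}(x)$. It is continuous in $b$, and $\ell_{\bar b}(x)\le\ell_b(x)\le g^{-1}(x)$. Hence there is $K_0$ with $|\ell_b(X_1)|\le K_0$ for all $b\le\bar b$.

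For $b<\bar b$ and $m\ge1$, the *geometric scheme with rate $b$ from date $m$* is given by

$$Y_m=\ell_b(X_m),\qquad Y_{t+1}=\max\{Y_t+b+\zeta_{t+1},\ \ell_b(X_{t+1})\},\tag{5.6}$$

together with $C_t=g(Y_t)$ and $W_t=\Phi_b(Y_t)-X_t$. It starts with $W_m=0$. It satisfies (3.1) because of (5.4), and it satisfies (3.3) with $a_t=bt$. Its payout rule, $C_t=g(\ell_b(W_t+X_t))$, does not depend on time. Let $V_n(b)=EC_{m+n}$, which is independent of $m$.

We also need a stationary version. On a two-sided i.i.d. sequence of shocks, with $X_t=X(\omega_t)$ for all integers $t$, put

$$Y_t^b=\sup_{k\ge0}U_{t,k},\qquad U_{t,k}=\ell_b(X_{t-k})+bk+\zeta_{t-k+1}+\dots+\zeta_t.$$

Since $b<B(0)$, the supremum is attained $Q$-almost surely. The process $Y^b$ obeys the recursion in (5.6), and we define $C^b$ and $W^b$ from it as above. The variable $Y_{m+n}$ has the law of $\max_{k\le n}U_{0,k}$. Therefore $V_n(b)$ increases to

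$$V(b):=Eg(Y_0^b).$$

The function $V$ does not depend on $w$.

**Lemma 5.4** *(i) For each $b_1<\bar b$ there are $K$ and $\kappa\in(0,1)$ such that $V(b)-V_n(b)\le K\kappa^n$ for all $b\le b_1$ and all $n$. Moreover, $Eg(Y_0^b+y)<\infty$ for all $b<\bar b$ and all real $y$.*

*(ii) Geometric schemes are balanced. Their expected reserves increase to $EW_0^b$, and $V(b)=\bar x+(1-\delta)EW_0^b$.*

*(iii) The function $V$ is continuous on $(-\infty,\bar b)$. It equals $\bar x$ for sufficiently negative $b$, and it tends to infinity as $b\uparrow\bar b$.*

*Proof.* (i) Choose $q>p$ with $B(q)>b_1$. For $y\ge-K_0$ we have $g(y)\le Ke^{qy}$. Since $U_{0,0}\ge-K_0$,

$$V(b)-V_n(b)\le\sum_{k>n}E[g(U_{0,k});\,U_{0,k}\ge-K_0]\le K\sum_{k>n}e^{-q(B(q)-b_1)k}.$$

The variable $Y_0^b$ is stochastically dominated by $K_0+M_\infty^{B(q)}$, so the second claim follows from Lemma 4.1(ii).

(ii) We have $Y_0^b+bk+S_k\le Y_k^b$. Hence (5.5) gives $E\Phi_b(Y_0^b)\le V(b)/(1-\delta)<\infty$. By monotone convergence, the expected reserves increase to the finite limit $EW_0^b$. In particular $\delta^tEW_t\to0$. The formula for $V(b)$ is the expectation of (3.1).

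(iii) Each $V_n$ is continuous, so $V$ is continuous by (i). If $b+\max\zeta_1\le-2K_0$, the process $Y^b$ is always at its floor, so that $W^b=0$. Finally, $V(b)\ge Eg(-K_0+M_\infty^b)$, and this bound increases to $Eg(-K_0+M_\infty^{\bar b})$ as $b\uparrow\bar b$. If $p>0$, the limit is infinite by Lemma 4.1(ii), since $p\notin\mathcal T$. If $p=0$, the walk has zero drift and $M_\infty^{\bar b}=\infty$ almost surely. □

Raising $b$ increases the drift in (5.6) but lowers the floor, so the monotonicity of $V$ requires an argument.

**Lemma 5.5** *The function $V$ is nondecreasing. If $V(b)>\bar x$, there is $\eta_b>0$ such that*

$$V(b+\varepsilon)-V(b)\ge\eta_b\min(\varepsilon,1)\qquad(0<\varepsilon<\bar b-b).$$

*Proof.* Compare the stationary schemes with rates $b+\varepsilon$ (primed) and $b$. Put $D_t=Y_t^{b+\varepsilon}-Y_t^b$, and note that $D_t\ge-2K_0$. The function

$$\phi(x)=1-\delta^{x/\varepsilon}$$

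is increasing and is bounded on $[-2K_0,\infty)$. It satisfies $\phi(0)=0$ and $\phi(x+\varepsilon)-\delta\phi(x)=1-\delta$.

If $D_1>D_0+\varepsilon$, then $W_1^{b+\varepsilon}=0$. If $D_1<D_0+\varepsilon$, then $W_1^b=0$. In all cases, $\phi(D_1)\Delta W_1\le\phi(D_0+\varepsilon)\Delta W_1$. By (3.1) and stationarity,

$$E[\phi(D_0)\Delta C_0]=E[(\phi(D_1)-\delta\phi(D_0))\Delta W_1]\le(1-\delta)E\Delta W_1=V(b+\varepsilon)-V(b).\tag{5.7}$$

The integrand on the left is nonnegative, which proves monotonicity.

Now let $V(b)>\bar x$, so that $\rho:=Q(W_1^b>0)>0$. On this event $D_1\ge D_0+\varepsilon$. By stationarity, $Q(|D_0|\ge\varepsilon/2)\ge\rho/2$. Choose $K$ with $Q(|Y_0^b|>K)\le\rho/4$. With probability at least $\rho/4$, we have both $|D_0|\ge\varepsilon/2$ and $|Y_0^b|\le K$. In that case $|\phi(D_0)|\ge1-\sqrt\delta$. Also $|\Delta C_0|$ is at least a fixed positive multiple of $\min(\varepsilon,1)$, because $g^{-1}$ is locally Lipschitz. Inserting these bounds in (5.7) completes the proof. □

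### 5.3 The turnpike

Since $v>\bar x$, Lemmas 5.4 and 5.5 show that there is a unique $b^*<\bar b$ with

$$V(b^*)=v.\tag{5.8}$$

Let $(C^*,W^*)$ be the geometric scheme with rate $b^*$ from date 1. By Lemma 5.4(ii) and (2.1), $EC_t^*\uparrow v$ and $EW_t^*\uparrow w$.

From now on $(C,W)$ denotes the PEFF scheme, with weights $\delta^te^{a_t}$. For $t\ge1$ put

$$h_t=a_t-b^*t,\qquad j_t=Z_t^*-Z_t,\qquad\text{so that}\quad Y_t-Y_t^*=h_t-j_t.$$

By (5.1), $j$ can rise only where $W^*=0$ and can fall only where $W=0$. Our aim is to prove that $h_t$ converges. The first step shows that $h$ never climbs much above its maximum over a long window.

**Lemma 5.6** *The sequence $h$ is bounded. There are numbers $r_N\to0$ such that, for all sufficiently large $N$ and all $m\ge1$,*

$$\sup_{t\ge m}h_t\le\max_{m\le s<m+N}h_s+r_N.\tag{5.9}$$

*Proof.* Apply Lemma 5.1 from date 1, with $(C^*,W^*)$ as the primed scheme and the PEFF scheme as the unprimed one. Take $\lambda$ larger than $-h_1$ and larger than the finitely many values of $-j_1$. Condition (a) is vacuous, and (b) holds because $EC_t^*\le v$. Hence $h_t\ge-\lambda$ for all $t$.

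By Lemmas 5.4(i) and 5.5, there is a sequence $\varepsilon_n=K\kappa^n$, with $0<\kappa<1$, such that for all large $n$ we have $b^*+\varepsilon_n<\bar b$ and

$$V_n(b^*+\varepsilon_n)\ge v.$$

Fix such an $n$ and any $m\ge1$. Apply Lemma 5.1 from date $m$, now with the PEFF scheme as the primed one. As the unprimed scheme, take the geometric scheme with rate $b^*+\varepsilon_n$ from date $m$. The difference of the logarithmic weights is $h_t-\varepsilon_nt$, and we set

$$\lambda=\max_{m\le s<m+n}(h_s-\varepsilon_ns).$$

Condition (a) holds because the geometric scheme starts with an empty reserve. The difference can exceed $\lambda$ only when $t\ge m+n$, and then $V_{t-m}(b^*+\varepsilon_n)\ge v$. So (b) holds as well. The conclusion of the lemma at date $m+n$ gives

$$h_{m+n}\le\max_{m\le s<m+n}h_s+n\varepsilon_n.$$

Induction on $n$ yields (5.9) with $r_N=\sum_{n\ge N}n\varepsilon_n$. In particular, $h$ is bounded above. □

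**Lemma 5.7** *Let $t\ge1$, and let $\sigma\le\infty$ be the first date after $t$ at which $W^*$ vanishes. Then*

$$W_t-W_t^*\ge E_t\sum_{t\le s<\sigma}\delta^{s-t}\big[g(Y_s^*+h_s-j_t)-g(Y_s^*)\big].\tag{5.10}$$

*The process $j$ is bounded uniformly over all nodes. On every path with $\liminf_t(b^*t+S_t)=-\infty$, both reserves vanish infinitely often and*

$$\liminf h_t\le\liminf j_t\le\limsup j_t\le\limsup h_t.\tag{5.11}$$

*Proof.* For $t\le s<\sigma$ we have $j_s\le j_t$, and therefore $C_s\ge g(Y_s^*+h_s-j_t)$. Iterating (3.1) up to $\tau=\min(\sigma,n)$ gives

$$W_t-W_t^*=E_t\sum_{t\le s<\tau}\delta^{s-t}(C_s-C_s^*)+E_t\big[\delta^{\tau-t}(W_\tau-W_\tau^*)\big].$$

The last term is at least $-\delta^{n-t}E_tW_n^*$, which tends to zero. The sum converges in $L^1$, because $E(C_s+C_s^*)\le2v$. This proves (5.10).

Put $\underline h_t=\inf_{s\ge t}h_s$ and $\overline h_t=\sup_{s\ge t}h_s$. Where $W_t=0$, the left side of (5.10) is nonpositive, which forces $j_t\ge\underline h_t$. The same argument with the schemes interchanged shows that $j_t\le\overline h_t$ where $W_t^*=0$. Together with (5.1), this gives

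$$\min(j_{t-1},\underline h_t)\le j_t\le\max(j_{t-1},\overline h_t)\qquad(t\ge2).\tag{5.12}$$

Hence $j$ is uniformly bounded. Since $Y^*\ge-K_0$, the process $Y$ is bounded below as well.

On a path with $\liminf(b^*t+S_t)=-\infty$, both $Z$ and $Z^*$ are therefore unbounded above. By (3.3), both reserves vanish infinitely often. If $W_s=0$, then (5.12) gives $j_t\ge\underline h_s$ for all $t\ge s$. If $W_s^*=0$, it gives $j_t\le\overline h_s$ for all $t\ge s$. This proves (5.11). □

Because $b^*<B(0)$, the inequalities (5.11) hold $Q$-almost surely.

The variables $Y_t^*$ are bounded below and stochastically dominated by $Y_0^{b^*}$. They are therefore tight, and by Lemma 5.4(i) the family $(g(Y_t^*+y))_t$ is uniformly integrable for each $y$. Since $g$ is continuous and strictly increasing, it follows that for any dates $t_k$ and any uniformly bounded random variables $\xi_k$,

$$E\big|g(Y_{t_k}^*+\xi_k)-g(Y_{t_k}^*)\big|\to0\quad\Longleftrightarrow\quad\xi_k\to0\text{ in }Q\text{-probability}.\tag{5.13}$$

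The next lemma produces long windows on which $h$ is close to its lower limit.

**Lemma 5.8** *Let $L=\liminf h_t$. If $t_k\to\infty$ and $h_{t_k}\to L$, then $h_{t_k+1}\to L$.*

*Proof.* All limits are taken along $t=t_k$. By (5.11), $(h_t-j_t)^+\to0$ almost surely. By (5.13), $E(C_t-C_t^*)^+\to0$. Fairness gives $E(C_t-C_t^*)\ge0$, so that $E|C_t-C_t^*|\to0$. Using (5.13) again, we find that $j_t\to L$ in probability.

Now take expectations in (5.10). The left side becomes $w-EW_t^*$, which tends to zero. For each fixed $i\ge0$ we have $(h_{t+i}-j_t)^-\to0$ in probability. By (5.13), the negative part of the bracket with $s=t+i$ tends to zero in $L^1$. Its expectation is at most $v$, so the discounted sum of all negative parts tends to zero in $L^1$.

The sum of the positive parts must then tend to zero in $L^1$ too. The term with $s=t+1$ is present exactly when $W_{t+1}^*>0$. By (5.13),

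$$(h_{t+1}-j_t)^+\,\mathbf 1_{\{W_{t+1}^*>0\}}\to0\quad\text{in probability}.$$

The probability of $\{W^*_{t+1}>0\}$ tends to $Q(W_0^{b^*}>0)$, which is positive. Since $h_{t+1}$ is deterministic and $j_t\to L$ in probability, we obtain $\limsup h_{t+1}\le L$. □

**Theorem 5.9** *Suppose that Assumptions 2.1 and 2.3 and Condition 2.4 hold. For $w>0$, let $b^*$ solve (5.8) and put $\beta=\delta e^{b^*}$. Then:*

*(i) The utility weights of the PEFF scheme satisfy $\alpha_t/\beta^t\to A$ for some $A\in(0,\infty)$.*

*(ii) The ratio $u'(C_t)/u'(C_t^*)$ lies between two positive constants at all nodes, and it tends to 1 $Q$-almost surely. Moreover, $E|C_t-C_t^*|\to0$, and the $Q$-distribution of $C_t$ converges to that of $g(Y_0^{b^*})$, which has mean $v$.*

*(iii) The factor $\beta$ is continuous and strictly increasing in $w$, and it tends to $\delta e^{B(p)}$ as $w\to\infty$.*

*Proof.* Choose $t_k\to\infty$ with $h_{t_k}\to L$. Repeated use of Lemma 5.8 shows that $\max_{t_k\le s<t_k+N}h_s\to L$ for every $N$. By (5.9), $\limsup h_t\le L+r_N$ for all large $N$. Hence $h_t\to L$, which is (i).

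The ratio in (ii) equals $e^{j_t-h_t}$. The exponent is uniformly bounded by Lemmas 5.6 and 5.7, and it tends to zero almost surely by (5.11). The remaining claims in (ii) follow from (5.13) and the convergence in law of $Y_t^*$ to $Y_0^{b^*}$.

Part (iii) follows from (2.1) and Lemmas 5.4(iii) and 5.5. □

The expected reserve under $Q$ equals $w$ at every date. Under the objective measure the fund can behave quite differently. Let $H=E^P\zeta_1>0$ be the one-period relative entropy of $P$ with respect to $Q$.

**Corollary 5.10** *Under the assumptions of Thm. 5.9, the following holds $P$-almost surely. If $\beta\le\delta e^{-H}$, the reserve is exhausted infinitely often and $u'(C_t)/u'(C_t^*)\to1$. If $\beta>\delta e^{-H}$, both benefits and reserves tend to infinity. When $p\le1$, the second case applies for all sufficiently large $w$.*

*Proof.* Under $P$, the walk $b^*t+S_t$ has drift $b^*+H$. If the drift is nonpositive, the walk has lower limit $-\infty$ almost surely, and Lemma 5.7 applies. If it is positive, then $Y_t\ge Z_0+a_t+S_t\to\infty$, while $W_t\ge C_t-X_t$ by (3.1). Finally, $p\le1$ implies $B(p)\ge0>-H$. □

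### 5.4 Necessity of the tail condition

**Theorem 5.11** *Under Assumptions 2.1 and 2.3, the following are equivalent:*

*(i) Condition 2.4 holds.*

*(ii) For every $w>0$ there is $\beta>0$ such that, for the weights of the PEFF scheme, $\alpha_t/\beta^t$ converges to a finite positive limit.*

*If (i) fails, then for all sufficiently large $w$ no such $\beta$ exists.*

*Proof.* In view of Thm. 5.9, it suffices to prove the last statement. Suppose that (i) fails. Then either $p=\infty$, or $0<p<\infty$ and $p\in\mathcal T$. In both cases

$$Eg\big(y+M_\infty^{B(p)}\big)<\infty\qquad\text{for all real }y.\tag{5.14}$$

Indeed, $M_\infty^{B(\infty)}=0$, and Lemma 4.1(ii) covers the other case. Assume that $h_t:=a_t-bt$ converges for some real $b$. We show that $v$ is then bounded by a constant independent of $w$.

First we prove that $b\le B(p)$. Otherwise, choose $q\in(0,p)$ with $B(q)<b$, and put $R_t=B(q)t+S_t$. By (3.3), $Y_t\ge R_t-K_1$ for some constant $K_1$. Fairness and Markov's inequality give $Q(R_t\ge z)\le v/g(z-K_1)$ for all $t$.

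The probabilities $Q(R_t\ge0)$ decay geometrically, by (4.1) with exponent $q/2$. So there is $K_2$ with $\sum_{t>K_2z}Q(R_t\ge0)\le Ke^{-2qz}$ for all $z\ge0$. Lemma 4.1(i) now yields

$$\eta e^{-qz}\le\frac{(K_2z+1)\,v}{g(z-K_1)}+Ke^{-2qz}.$$

Hence $g(z)=O(ze^{qz})$. By Lemma 4.1(iii), this contradicts $q<p$.

Next let $y^+=g^{-1}(\max X)$. Where $W_s=0$, we have $C_s\le X_s$ and thus $Y_s\le y^+$. Apply (3.3) from the last date $s\le t$ with $W_s=0$, or from date 0 if there is none. This gives

$$Y_t\le y^++\max_{0\le k\le t}\big(e_{t,k}+bk+S_t-S_{t-k}\big),\qquad e_{t,k}=h_t-h_{t-k}+(Y_0-y^+)\mathbf 1_{\{k=t\}}.$$

The numbers $e_{t,k}$ are deterministic and bounded, and they tend to zero as $t\to\infty$ for fixed $k$. The maximum has the same law as $\max_{k\le t}(e_{t,k}+bk+S_k)$. The latter converges almost surely to $M_\infty^b$, because $b\le B(p)<B(0)$, and it is at most $K+M_\infty^{B(p)}$. By (5.14) and dominated convergence,

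$$v\le Eg\big(y^++M_\infty^{B(p)}\big).$$

The right side is finite and does not depend on $w$. By (2.1), the inequality fails for large $w$. □

## 6 Power utility

For power utility and constant contributions, the floor can be eliminated from (5.8). The use of Wiener–Hopf identities in consumption problems with a running maximum follows Bank and Riedel (2001).

**Proposition 6.1** *Under Assumption 2.3, let $u'(c)=c^{-\gamma}$ with $\gamma>0$, and let $X_t=\bar x$ for all $t$. Then $\beta$ is the unique positive solution of*

$$\log\Big(1+(1-\delta)\frac w{\bar x}\Big)=\sum_{n=1}^\infty\frac{1-\delta^n}{n}\,E\bigg[\Big(\frac{\beta^n\,P(\omega^n)}{\delta^n\,Q(\omega^n)}\Big)^{1/\gamma}-1\bigg]^+.\tag{6.1}$$

*Proof.* We have $g(y)=e^{y/\gamma}$, and the floor is a constant $\ell$. Hence $V_n(b)=e^{\ell/\gamma}Ee^{M_n^b/\gamma}$. A geometric scheme starts with an empty reserve and satisfies $\delta^tEW_t\to0$. Summing (3.1) therefore gives $(1-\delta)\sum_n\delta^nV_n(b)=\bar x$. It follows that

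$$\frac{V(b)}{\bar x}=\frac{Ee^{M_\infty^b/\gamma}}{(1-\delta)\sum_n\delta^nEe^{M_n^b/\gamma}}.\tag{6.2}$$

Apply Thm. 4.2 with $r\uparrow1$ to the numerator and with $r=\delta$ to the denominator. This turns (5.8) into (6.1). The right side of (6.1) is nondecreasing in $\beta$, and strictly increasing wherever it is positive and finite. □

Thus the social discount factor is determined by the ratio of the reserve to the contribution, together with the prices of a sequence of call options.

**Example 6.2** Take $\gamma=5$, $\delta=0.98$, and two shocks with $P=(0.5,0.5)$ and $Q=(0.4,0.6)$. The threshold in Cor. 5.10 is $\delta e^{-H}\approx0.960$. At $b=-H$ the walk has steps $\pm\frac12\log1.5$, so that both parts of (6.2) are geometric series. Their ratio is approximately $1.0188$, which corresponds to $w\approx0.94\,\bar x$. A smaller reserve is exhausted infinitely often, and a larger one grows without bound, in both cases $P$-almost surely. As $w\to\infty$, the factor $\beta$ increases to approximately $0.996$.

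## 7 A fund that cannot hedge

Lemma 5.1 relies on the ability of the fund to move money to individual successor nodes. In the buffer model of Bao et al. (2017), savings arrive in all successor nodes at once. The next result shows that uniqueness can then fail.

Consider three generations and a riskless buffer with zero interest, which is empty at the start and at the end. Risks $X_1$ and $X_2$ are realized at dates 1 and 2, and

$$C_1+F_1=X_1,\qquad C_2+F_2=F_1+X_2,\qquad C_3=F_2.$$

The payment $C_1$ may depend on $X_1$ only.

**Proposition 7.1** *There are utility functions satisfying Assumption 2.1, independent two-valued risks, and claim values for which this problem has at least two PEFF rules. One can take $P=Q$, and $F_1,F_2>0$ under both rules.*

*Proof.* The table specifies the risks and two rules. Each payment is followed, in brackets, by the marginal utility of its recipient.

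| $(X_1,X_2)$ | (20, 10) | (50, 10) | (20, 50) | (50, 50) |
|---|---|---|---|---|
| probability | 1/8 | 1/8 | 3/8 | 3/8 |
| Rule I, $C_1$ | 10 [545] | 20 [180] | 10 [545] | 20 [180] |
| Rule I, $C_2$ | 10 [100] | 20 [30] | 30 [3] | 40 [2] |
| Rule I, $C_3$ | 10 [400] | 20 [120] | 30 [12] | 40 [8] |
| Rule II, $C_1$ | 14 [544] | 16 [186] | 14 [544] | 16 [186] |
| Rule II, $C_2$ | 5 [200] | 19 [90] | 29 [24] | 43 [1] |
| Rule II, $C_3$ | 11 [200] | 25 [90] | 27 [24] | 41 [1] |

For each generation, the marginal utilities listed under the two rules together are strictly decreasing in the payment. They can therefore be interpolated by the derivative of a function satisfying Assumption 2.1.

Both rules are feasible with positive buffers, and both have expected payments $(15,30,30)$. Moreover,

$$\alpha_1u_1'(C_1)=E^P[\alpha_2u_2'(C_2)\mid X_1],\qquad\alpha_2u_2'(C_2)=\alpha_3u_3'(C_3)$$

holds with $\alpha=(\frac1{20},1,\frac14)$ for Rule I and with $\alpha=(\frac18,1,1)$ for Rule II. By concavity, each rule maximizes the corresponding sum $\sum_t\alpha_tE^Pu_t(C_t)$ over all feasible rules. Both are therefore Pareto efficient. □

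## 8 Conclusions and further research

For a solvency-constrained fund in a complete market, efficiency and financial fairness select a single scheme for infinitely many generations under Assumptions 2.1 and 2.2. In the stationary case, under the tail condition, this scheme comes to behave like that of a planner who discounts utility at a constant rate. The rate is determined by market data, contributions, risk preferences, and the size of the reserve.

The proof gives no rate of convergence for $\alpha_t/\beta^t$, and it would be useful to have one. When the tail condition fails and the reserve is large, we have shown that the weights are not asymptotically geometric, but we have not described their behavior. Markov shocks, heterogeneous members within a generation, and nonpositive interest rates are not covered by the turnpike theorem. Finally, Prop. 7.1 leaves open which restrictions on preferences or on hedging instruments restore uniqueness in the buffer model.
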